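# Gap-Free Fairness in Multi-Objective Generalized Linear Bandits via Smoothed Stability of Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective generalized linear bandits, a learner should have small Pareto regret and should also be fair, that is, spread its pulls evenly over the Pareto front. The front can contain exponentially many arms, and membership in it can turn on exponentially small margins. We show that neither is an obstacle once the objectives are perturbed by Gaussian noise. The key result is a stability theorem: in expectation, the worst change of size $\epsilon$ in the objectives alters only an $S\epsilon$ fraction of the front. For separated arms, such as those with small integer features, $S$ is polynomial in the dimension $d$ and polylogarithmic in the numbers $K$ of arms and $m$ of objectives. This yields an algorithm with $\tilde O(d\sqrt T)$ Pareto regret whose cumulative distance from the uniform distribution on the exact front grows as $T^{2/3}$. We prove that this exponent is optimal, and that the algorithm MOGLB-UCB can incur nearly linear unfairness. Without separation, fairness can take $K^{\Theta(1/m)}$ rounds, but the dependence on $K$ becomes polylogarithmic as soon as $m\ge d$.

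## 1 Introduction

Many sequential decisions are judged by several criteria at once. Multi-objective bandits [Drugan and Nowé, 2013] model them by giving each arm a vector of mean rewards, and the undominated arms form the Pareto front. The learner has two goals. Its Pareto regret should be small, and it should treat the Pareto optimal arms equally. Only the second goal is specific to multiple objectives, since optimizing any one objective already achieves the first.

Lu et al. [2019] introduced the generalized linear version of this problem, in which features allow learning over very large arm sets. Their algorithm, MOGLB-UCB, samples uniformly from an optimistic estimate of the front and has $\tilde O(d\sqrt T)$ Pareto regret. In experiments with randomly drawn objectives, they found that the Jaccard index between the estimated and true fronts approaches one. They left a theoretical guarantee of fairness open.

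The difficulty is that the front is a discontinuous function of the objectives. If two arms are almost tied, no learner can tell which one dominates, so worst-case fairness is impossible. The usual remedy is to assume a margin under which the whole front can be identified. With many arms, however, the margin can be exponentially small in $d$ even for random objectives.

We therefore ask for most of the front, in the setting of smoothed analysis [Spielman and Teng, 2004]. An adversary fixes the arms and the objectives, and the objectives then receive Gaussian noise. We obtain four results.

1. **Stability.** The smoothed front is stable in Jaccard index for any number of objectives, even when it is exponentially large (Theorem 1).
2. **Fair learning.** Adding one probing step to MOGLB-UCB preserves its Pareto regret and gives unfairness of order $T^{2/3}$, with no margin assumption (Theorem 2).
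3. **Optimality.** No algorithm improves the exponent $2/3$. Without the probing step, the unfairness can be $T/\mathrm{polylog}\,T$ (Theorem 3).
4. **Arbitrary arm sets.** When arms may be arbitrarily close, $\tilde O(K^{4/m})$ rounds suffice for fairness and $\Omega(K^{1/(m+1)})$ can be necessary, with the other parameters fixed (Theorems 2 and 4).

## 2 Related Work

We review multi-objective bandits, fairness, and smoothed analysis in turn.

### 2.1 Multi-Objective Bandits

Pareto regret has been studied for independent arms [Drugan and Nowé, 2013], Lipschitz rewards [Turgay et al., 2018], and generalized linear or linear rewards [Lu et al., 2019; Park et al., 2025]. Identification of the front [Auer et al., 2016] requires either a number of samples governed by margins or a tolerance for nearly optimal arms. A tolerance alone does not bound the fraction of returned arms that are dominated.

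### 2.2 Fairness in Bandits

The closest work is that of Xu [2026], who bounds the KL divergence from the uniform distribution on the front to the empirical allocation by $O(\log T/T)$. That result is for independent arms, and its constants are polynomial in $K$ and the inverse margin. Elahi et al. [2026] recover the front in a Bayesian model under a separation assumption on predictive distributions. For linear rewards, Ann and Oh [2026] show that arms nearly optimal for any given weighting are pulled with positive limiting frequency.

Our metric has the form of the fairness regret of Wang et al. [2021], whose target distribution varies smoothly with the rewards. Exploring whenever a confidence width exceeds a threshold goes back at least to Auer [2002].

### 2.3 Smoothed Analysis of Pareto Fronts

For one objective, the isolation lemma [Mulmuley et al., 1987] and its smoothed form [Beier and Vöcking, 2006] show that the optimum survives small changes of a random objective. For a fixed number of objectives, the smoothed size of the front and its moments are polynomial [Röglin and Teng, 2009; Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015]. Those bounds are exponential in $m$. We bound a different quantity, the unstable fraction of the front, with polylogarithmic dependence on $m$.

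The proof borrows three ideas. Our deformation of the dominance cone is a form of $\alpha$-domination [Ikeda et al., 2001]. Lemma 2 combines an injection argument, in the spirit of Ta-Shma [2015], with Moitra and O'Donnell's idea of recovering an optimum from its position in objective space. Lemma 4 uses the satisfiability coding lemma of Paturi et al. [1999].

## 3 Fair Multi-Objective Generalized Linear Bandits

This section sets out the notation, the model, the algorithm and the results.

### 3.1 Notation

Superscripts denote coordinates, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_Z=\sqrt{x^\top Zx}$. Inequalities involving vectors hold in every coordinate. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors and the constants of Assumption 2.

### 3.2 Learning Model

#### Problem Formulation

There are $m\ge2$ objectives and a set $\mathcal X\subset\mathbb R^d$ of $K\ge2$ arms. The unknown matrix $\Theta\in\mathbb R^{m\times d}$ has rows $\theta_i$. In round $t$ the learner pulls $x_t\in\mathcal X$ and observes $Y_t\in\mathbb R^m$. Each $Y_t^i$ follows a canonical generalized linear model with mean $\mu_i(\theta_i^\top x_t)$.

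**Assumption 1.** Every arm satisfies $\|x\|\le1$.

**Assumption 2.** On $[-D,D]$ the links are continuously differentiable, with $0<\kappa\le\mu_i'\le L$ and $|\mu_i|\le U$. Also $|Y_t^i|\le R$.

**Assumption 3.** We have $\theta_i=\bar\theta_i+\sigma g_i$, where the $\bar\theta_i$ are arbitrary vectors of norm at most one, the $g_i$ are independent standard Gaussian vectors, and $0<\sigma\le1/\sqrt d$. The event $\mathcal D=\{\max_i\|\theta_i\|\le D\}$ has probability at least $1/2$.

The value $D=2+\sqrt{2\log(2m)/d}$ always meets the last condition. The bandit instance is drawn conditionally on $\mathcal D$, while $\Pr$ and $\mathbb E$ refer to the unconditioned Gaussian law.

Let $\rho$ be the smaller of $1$ and the minimum distance between two arms. Let $r$ be the radius of the largest centered ball in $\mathrm{conv}(\mathcal X\cup-\mathcal X)$. Both quantities depend only on the features.

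#### Performance Metric

**Definition 1 (Pareto front).** An arm $y$ dominates $x$ under $\Theta$ if $\Theta(y-x)\ge0$ and $\Theta(y-x)\neq0$. The set of undominated arms is $\mathcal O(\Theta)$.

The links are strictly increasing, so the Pareto front of the mean rewards is $\mathcal O^*=\mathcal O(\Theta)$.

**Definition 2 (Pareto regret).** We set $PR(T)=\sum_{t\le T}\Delta x_t$, where
$$\Delta x=\max_{y\in\mathcal X}\min_i\big[\mu_i(\theta_i^\top y)-\mu_i(\theta_i^\top x)\big].$$

**Definition 3 (Unfairness).** Let $p_t$ be the law of $x_t$ given the observed history, and let $\mathbb E_\Theta$ denote expectation over a run with $\Theta$ fixed. With TV the total variation distance, put
$$F_T(\Theta)=\mathbb E_\Theta\sum_{t=1}^T\mathrm{TV}\big(p_t,\mathrm{Unif}(\mathcal O^*)\big),\qquad \bar F_T=\mathbb E[F_T(\Theta)\mid\mathcal D].$$

The Jaccard index of two nonempty sets is $\mathrm{JI}(P,Q)=|P\cap Q|/|P\cup Q|$. It controls unfairness because
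$$\mathrm{TV}(\mathrm{Unif}(P),\mathrm{Unif}(Q))=1-\frac{|P\cap Q|}{\max(|P|,|Q|)}\le1-\mathrm{JI}(P,Q).\tag{1}$$

**Definition 4 (Unstable fraction).** For $\epsilon>0$, let
$$\begin{aligned}
\mathcal O^-_\epsilon&=\{x:\text{ no arm }y\ne x\text{ has }\Theta(y-x)\ge-\epsilon\|y-x\|\},\\
\mathcal O^+_\epsilon&=\{x:\text{ no arm }y\text{ has }\Theta(y-x)>\epsilon\|y-x\|\},
\end{aligned}$$
and let $\ell_\epsilon(\Theta)=1-|\mathcal O^-_\epsilon|/|\mathcal O^+_\epsilon|$.

If $\max_i\|\theta_i'-\theta_i\|\le\epsilon$, then $\mathcal O^-_\epsilon\subseteq\mathcal O(\Theta')\subseteq\mathcal O^+_\epsilon$. Hence $1-\mathrm{JI}(\mathcal O(\Theta'),\mathcal O(\Theta))\le\ell_\epsilon(\Theta)$, even if $\Theta'$ is chosen after seeing $\Theta$.

### 3.3 Algorithm

We use the estimator of Lu et al. [2019]. Put $\lambda=\max(1,\kappa/2)$, $Z_1=\lambda I$ and $\hat\theta_{1,i}=0$, and update
$$\begin{aligned}
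Z_{t+1}&=Z_t+\tfrac\kappa2x_tx_t^\top,\\
\hat\theta_{t+1,i}&=\arg\min_{\|\theta\|\le D}\ \tfrac12\|\theta-\hat\theta_{t,i}\|^2_{Z_{t+1}}+\big(\mu_i(\hat\theta_{t,i}^\top x_t)-Y_t^i\big)\theta^\top x_t .
\end{aligned}\tag{2}$$
The width of a vector is $w_t(x)=\sqrt{\gamma_t}\,\|x\|_{Z_t^{-1}}$, where
$$\gamma_{t+1}=\frac{(R+U)^2}{\kappa}\Big(16\log\big(mT\sqrt{1+4D^2t}\big)+2\log\frac{\det Z_{t+1}}{\det Z_1}\Big)+\lambda D^2+\frac\kappa2 .$$

> **Algorithm 1: MOGLB-UCB with probing**
>
> **Require:** a threshold $\alpha>0$ and a mode, local or global.
>
> For $t=1,\dots,T$:
>
> 1. Compute $\hat\mu^i_t(x)=\hat\theta_{t,i}^\top x+w_t(x)$ for all $x$ and $i$.
> 2. Let $\mathcal O_t$ be the set of arms whose vectors $\hat\mu_t(x)$ are undominated.
> 3. Find an arm of largest width in $\mathcal O_t$ (local mode) or in $\mathcal X$ (global mode).
> 4. If its width exceeds $\alpha$, pull it. Otherwise pull a uniformly random arm of $\mathcal O_t$.
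> 5. Observe $Y_t$ and apply (2).

Apart from its first round, MOGLB-UCB is the case $\alpha=\infty$.

We need two facts from Lu et al. [2019, Theorem 1, Corollary 1 and the proof of Theorem 2]. Their proofs do not depend on how arms are selected. First, for each $\Theta\in\mathcal D$, with probability at least $1-1/T$,
$$|(\hat\theta_{t,i}-\theta_i)^\top v|\le w_t(v)\quad\text{for all }t,\ i,\ v\in\mathbb R^d.\tag{3}$$
Second, there is a deterministic $V=\tilde O(d^2)$ such that every run satisfies
$$\sum_{t\le T}w_t(x_t)^2\le V.\tag{4}$$
Explicitly, with $J=d\log(1+\kappa T/(2\lambda d))$, one may take $V=4J\bar\gamma/\kappa$, where $\bar\gamma$ is $\gamma_{T+1}$ with its log-determinant ratio replaced by $J$.

### 3.4 Theoretical Guarantees

We begin with the stability theorem, which does not involve bandits. Write $\Lambda=\log(mK)$.

**Theorem 1.** *For every $\epsilon>0$,*
$$\mathbb E\,\ell_\epsilon(\Theta)\le S\epsilon,\qquad S=\frac{C\Lambda^4}{\sigma^2}\min\Big\{K^{2/m},\ \frac{d}{\sigma\rho^5}\Big\}.$$
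*If $m>d$, the minimum may be replaced by $d\Lambda$. If $m=d$, we also have $\mathbb E\,\ell_\epsilon\le C\Lambda^2d^{5/4}\sqrt\epsilon/\sigma$.*

**Remark.** Every subset of $\{-q,\dots,q\}^d/(q\sqrt d)$ has $S=\mathrm{poly}(d,q,1/\sigma,\log m)$. If $m\ge\log K$, every arm set has $S\le C\Lambda^4/\sigma^2$. One cannot prove such bounds by showing that the front stays fixed: in the instance of Section 4.3, a change of size $e^{-\Omega(d)}$ alters it with constant probability.

Next we turn stability into fairness.

**Theorem 2.** *Run Algorithm 1 in local mode. For each $\Theta\in\mathcal D$, with probability at least $1-1/T$,*
$$PR(T)\le2L\sqrt{VT}=\tilde O(d\sqrt T),$$
*and $\mathrm{JI}(\mathcal O_t,\mathcal O^*)\ge1-\ell_{2\alpha/\rho}(\Theta)$ in all but $V/\alpha^2$ rounds. Moreover,*
$$\bar F_T\le V/\alpha^2+2T\,\mathbb E\,\ell_{2\alpha/\rho}+1.$$
*In particular, $\alpha=(V\rho/(ST))^{1/3}$ gives*
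$$\bar F_T\le5V^{1/3}(ST/\rho)^{2/3}+1.$$
*If $r>0$, the same statements hold in global mode, with $r$ in place of each $\rho$ written here and with $2UV/\alpha^2$ added to the regret bound.*

**Remark.** The choice $\alpha=T^{-1/3}$ needs no knowledge of $\sigma$ and gives $\bar F_T\le(V+4S/\rho)T^{2/3}+1$.

The lower bounds use $D=2$ and logit rewards that are conditionally independent across objectives. They hold even if the learner knows the $\bar\theta_i$ and $\sigma$.

**Theorem 3.** *For every sufficiently large $T$ there is an instance with $d=m=O(\log T)$, $K=T+1$, $\rho=1$ and $\sigma=1/(5\sqrt d)$ on which*

*(a) every algorithm has $\bar F_T\ge cT^{2/3}$;*

*(b) MOGLB-UCB, with confidence level $1-1/T$, has $\bar F_T\ge T/(\log T)^C$.*

Thus no bound of the form $\mathrm{poly}(d,m,\log K,1/\rho,1/\sigma)\,T^a$ holds with $a<2/3$. Finally, some power of $K$ is unavoidable when the arms are not separated.

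**Theorem 4.** *For all $m\ge2$ and $T\ge1$ there is an instance with $d=m+1$, $r\ge1/2$, $\sigma=1/(16\sqrt d)$ and $K\le(Cm^{3/2}T)^{m+1}$ on which every algorithm has $\bar F_T\ge T/2$.*

**Remark.** Consider the horizon needed to make $\bar F_T/T$ small on every arm set, as a function of $K$ alone. For $d=m+1$ it lies between $K^{1/(m+1)}$ and $K^{4/m}$, up to logarithmic factors. For $m\ge d$ it is polylogarithmic in $K$.

## 4 Analysis

We prove the four theorems in order.

### 4.1 Proof of Theorem 1

The idea is to deform the objectives along a flow under which the front can only shrink. The logarithm of its size then changes by at most $\log K$ along an entire orbit, so it changes little near a random point. We show that a short piece of the orbit brackets every $\epsilon$-perturbation, unless two arms nearly collide in objective space.

Let $k=\min\{m,\lceil2\log_2K\rceil\}\ge2$. For $z\in\mathbb R^m$ and $u\in\mathbb R$, define
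$$\bar z=\frac1k\sum_{i\le k}z^i,\qquad M_uz=z+(e^u-1)\bar z\,\mathbf 1,\qquad N(z)=|\bar z|+\frac1k\sum_{i\le k}|z^i-\bar z|.$$
Then $M_uM_{u'}=M_{u+u'}$. The matrix $M_u\Theta$ has rows $\theta_i+(e^u-1)\psi$, where $\psi=\frac1k\sum_{i\le k}\theta_i$.

If $z\ge0$ and $u\ge0$, then $M_uz\ge z$. Hence $\mathcal O(M_u\Theta)$ shrinks as $u$ increases, and
$$f(\Theta)=\log|\mathcal O(\Theta)|\in[0,\log K]$$
is nonincreasing along the flow.

The seminorm $N$ satisfies $N(z)\ge\frac1k\sum_{i\le k}|z^i|$, and $N(M_uz)$ is nondecreasing in $u$. Since $\sum_{i\le k}|z^i-\bar z|=2\sum_{i\le k}(\bar z-z^i)_+$, for $a\ge0$ and $0<u\le1$ we have
$$z\ge-a\ \text{ and }\ \bar z\le a/u\quad\Longrightarrow\quad N(z)\le5a/u.\tag{5}$$

Call an ordered pair $(x,y)$ of distinct arms *leading* if no arm dominates $x$ and no arm other than $x$ dominates $y$. Such a pair always exists. Let $\mathcal B_\eta$ be the set of matrices $\Theta$ satisfying both of the following conditions.

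- **(B1)** Some distinct arms $x,y$ have $N(\Theta(y-x))\le\eta\|y-x\|$.
- **(B2)** If $k=m$, some leading pair has $N(\Theta(y-x))\le\eta$.

Call a measurable set of matrices *descending* if membership depends only on the first $k$ rows and the set is closed under $M_{-u}$ for all $u\ge0$. A leading pair remains leading under $M_{-u}$, so $\mathcal B_\eta$ is descending.

**Lemma 1.** *Let $0<u\le1$ and $\eta=20\epsilon/u$. If $M_{-u}\Theta\notin\mathcal B_\eta$, then*
$$\ell_\epsilon(\Theta)\le f(M_{-u}\Theta)-f(M_u\Theta).$$

**Proof.** Since $1-a\le\log(1/a)$, it suffices to show that $\mathcal O(M_u\Theta)\subseteq\mathcal O^-_\epsilon$ and $\mathcal O^+_\epsilon\subseteq\mathcal O(M_{-u}\Theta)$.

Suppose $x\in\mathcal O(M_u\Theta)\setminus\mathcal O_\epsilon^-$. Whenever an arm $y$ has $z=\Theta(y-x)\ge-a$ with $a\ge 0$, we must have $\bar z\le a/u$, since otherwise $M_uz>0$. By (5), $N(z)\le5a/u$. Applying this to an arm that witnesses $x\notin\mathcal O^-_\epsilon$ gives (B1).

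The set $\{y\ne x:\Theta(y-x)\ge-2\epsilon\}$ is nonempty. Choose $y$ undominated within it. Any arm other than $x$ that dominated $y$ would lie in this set, so $(x,y)$ is leading. It has $N(\Theta(y-x))\le10\epsilon/u$, which gives (B2). Thus $\Theta\in\mathcal B_\eta$, and hence $M_{-u}\Theta\in\mathcal B_\eta$, a contradiction.

Now put $\Gamma=M_{-u}\Theta$ and suppose $x\in\mathcal O^+_\epsilon\setminus\mathcal O(\Gamma)$. Let $P$ consist of $x$ and all arms that dominate it under $\Gamma$. For $y\in P$, the vector $z=\Gamma(y-x)$ is nonnegative, and $\Theta(y-x)=M_uz\ge u\bar z$. As $x\in\mathcal O^+_\epsilon$, we get $u\bar z\le\epsilon\|y-x\|$. Therefore
$$N(z)\le5\epsilon\|y-x\|/u\le\eta/2.$$
Since $|P|\ge2$, this gives (B1) for $\Gamma$.

Choose $x_1$ undominated within $P$, and $y_1$ undominated within $P\setminus\{x_1\}$. The set $P$ contains all dominators of its members, so this pair is leading for $\Gamma$. The triangle inequality gives (B2), again a contradiction. $\square$

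To bound the probability of $\mathcal B_\eta$ without a union bound over arms, we prove an isolation lemma for several objectives.

**Lemma 2.** *For every $\eta>0$,*
$$\Pr\big(\text{some leading pair has }\|\Theta(y-x)\|_1\le m\eta\big)\le\Big(\frac{Cd\,\eta}{\sigma^2\rho^5}\Big)^m.$$

**Proof.** We shift the objectives toward a leading pair in such a way that the pair can be recovered afterwards. Put
$$b_1=\sigma/\sqrt d,\qquad b_2=b_1\rho/16,\qquad \chi(x)=1+\|x\|^2/2.$$
For distinct arms $x,y$ write $v=y-x$. Let $\mathcal E_{x,y}$ be the event that $(x,y)$ is leading and $\|\Theta v\|_1\le m\eta$. Let $W_{x,y}$ be the set of triples $(\Theta,s,t)$ with
$$\Theta\in\mathcal E_{x,y},\qquad s\in\Big[b_1,\,b_1+\frac{b_1\rho^2}8\Big]^m,\qquad t\in\Big[b_2,\,b_2+\frac{b_2\rho^2}{8\|v\|^2}\Big]^m .$$
Define the linear map $\Phi_{x,y}(\Theta,s,t)=(\Gamma,p,z)$ by
$$\Gamma=\Theta+sx^\top+tv^\top,\qquad p=\Gamma x-\chi(x)s,\qquad z=\Theta v.$$
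Since $z=\Gamma v-(x^\top v)s-\|v\|^2t$, its determinant has absolute value $(\chi(x)\|v\|^2)^m\ge\|v\|^{2m}$.

*The sets $\Phi_{x,y}(W_{x,y})$ are pairwise disjoint.* Suppose $(\Theta,s,t)\in W_{x,y}$ and $(\Theta',s',t')\in W_{x',y'}$ have the same image. Let $\delta=x'-x$. Equality of the $p$-components gives $\Gamma\delta=\chi(x')s'-\chi(x)s$. If $\delta\ne0$, then $\|\delta\|\ge\rho$, and
$$\begin{aligned}
\Theta\delta&=\chi(x')(s'-s)+\tfrac12\|\delta\|^2s-(v^\top\delta)t\\
&\ge b_1\big(-\tfrac3{16}\rho^2+\tfrac12\|\delta\|^2-\tfrac9{64}\rho\|\delta\|\big)>0 .
\end{aligned}$$
So $x'$ dominates $x$ under $\Theta$, which is impossible. Hence $x=x'$ and $s=s'$.

Write $v'=y'-x$. We now have $\Theta+tv^\top=\Theta'+t'v'^\top$ and $\Theta v=\Theta'v'$. Suppose $y\ne y'$. By symmetry we may assume $\|v'\|\ge\|v\|$. Then
$$\begin{aligned}
\Theta(y'-y)&=\|v'\|^2t'-(v^\top v')t\\
&\ge b_2\Big(\|v'\|^2-v^\top v'-\frac{\rho^2\|v'\|}{8\|v\|}\Big)\ge\frac{b_2}4\|v'-v\|^2>0 .
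\end{aligned}$$
The second inequality uses $\|v'\|^2-v^\top v'\ge\frac12\|v'-v\|^2$ and
$$\rho^2\|v'\|/\|v\|\le\rho^2+\rho\|v'-v\|\le2\|v'-v\|^2.$$
So the arm $y'\neq x$ dominates $y$ under $\Theta$, which is also impossible. This proves disjointness.

*Summing over pairs.* Let $\pi$ be the density of $\Theta$. Integrating $\pi(\Theta)$ over $W_{x,y}$ and changing variables gives
$$\Big(\frac{b_1b_2\rho^4}{64}\Big)^m\Pr(\mathcal E_{x,y})\le\int_{\Phi_{x,y}(W_{x,y})}\pi(\Theta)\,d\Gamma\,dp\,dz,\tag{6}$$
where $\Theta$ on the right is the first component of the preimage.

Write the rows of $\Gamma$ as $\bar\theta_i+\sigma g_i'$. Each row of $\Gamma-\Theta$ has norm at most $2b_1$. So on the domain of integration,
$$\pi(\Theta)\le\pi(\Gamma)\prod_ie^{2\|g_i'\|/\sqrt d},\qquad |p^i|\le3+\frac{\|g_i'\|}{\sqrt d}\le3e^{\|g_i'\|/\sqrt d}.$$
Also, $z$ lies in an $\ell_1$ ball of volume $(2m\eta)^m/m!\le(2e\eta)^m$. None of these bounds depends on $(x,y)$. By disjointness, the right sides of (6) sum to at most
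$$(2e\eta)^m\big(6\,\mathbb Ee^{3\|g_1\|/\sqrt d}\big)^m\le(C\eta)^m,$$
where the last step is Gaussian concentration. Finally, $b_1b_2\rho^4=\sigma^2\rho^5/(16d)$. $\square$

**Lemma 3.** *We have $\Pr(\mathcal B_\eta)\le(A\eta)^2$, where $A=C\sigma^{-1}\min\{K^{2/m},d/(\sigma\rho^5)\}$. If $m>d$, one may take $A=Cd\Lambda/\sigma$. If $m=d$, then also $\Pr(\mathcal B_\eta)\le Cd^{5/2}\eta/\sigma$.*

**Proof.** Since $k\ge2$, a probability bounded by $(A\eta)^k$ is also bounded by $(A\eta)^2$.

For a unit vector $v$, the first $k$ coordinates of $\Theta v$ have density at most $(2\pi\sigma^2)^{-k/2}$. So (B1) has probability at most $K^2(3\eta/\sigma)^k$. If $k<m$, then $K^{2/k}\le2$, so $A=6/\sigma$ works and all the claims follow. If $k=m$, this bound and Lemma 2 give the first claim.

Suppose now that $k=m\ge d$. Under (B1), some unit vector $v$ has $\|\Theta v\|\le m\eta$. One of its coordinates has magnitude at least $1/\sqrt d$, so some column of $\Theta$ is within $m\eta\sqrt d$ of the span of the others.

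For each column, condition on the others. If $m>d$, project the column onto a plane orthogonal to their span. A union bound over columns gives $\Pr(\mathcal B_\eta)\le(md\eta/\sigma)^2$, and here $m=k\le C\Lambda$. If $m=d$, projecting onto a line gives $d^{5/2}\eta/\sigma$. $\square$

The flow also translates the last $m-k$ rows. A direct change of measure would charge a factor $\sqrt m$ for this. The next lemma avoids that factor by showing that few objectives are pivotal for any arm.

**Lemma 4.** *Let $h(Q,a)$ be the expectation of $f$ when the first $k$ rows are fixed to $Q$ and the others are $\theta_i+a$, with $a\in\mathbb R^d$. Then*
$$|h(Q,a)-h(Q,0)|\le C\Lambda^{7/2}\|a\|/\sigma.$$

**Proof.** We may assume $n=m-k>0$. Fix $Q$ and $a$. Let $\mathcal O$ and $f$ refer to the random matrix in the statement, and let $\mathcal O^{(i)}$ and $f^{(i)}$ refer to the matrix with row $i>k$ resampled. Let $I_x$ be the number of $i$ with $x\in\mathcal O\setminus\mathcal O^{(i)}$. We first show that
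$$\mathbb E\max_xI_x\le C\Lambda^2.\tag{7}$$

Draw two independent copies of each random row and condition on them. Almost surely none is orthogonal to a difference of distinct arms. A uniform $\beta\in\{0,1\}^n$ selects one copy of each row, and resampling a row flips its bit. The event that $y$ dominates $x$ is a subcube or is empty. So $x\in\mathcal O$ is expressed by a CNF formula in $\beta$ with at most $K$ clauses. Each bit counted by $I_x$ gives the only true literal of some clause.

Let $q=\lceil2\log_2(mK)\rceil$. A clause longer than $q$ has exactly one true literal with probability at most $m2^{-q}$. Except with probability $K^2m2^{-q}\le1/m$, we may therefore discard the long clauses of every arm.

For a formula with clauses of length at most $q$, at most $2^{n-j/q}$ satisfying assignments have $j$ or more pivotal bits [Paturi et al., 1999]. To recall why, assign the bits in random order, using a fair coin unless a clause forces the value. Along such an assignment, at least $j/q$ bits are forced on average. By Jensen's inequality it is produced with probability at least $2^{-n+j/q}$.

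Take $j=q^2$ and apply a union bound over arms. This gives $\Pr(\max_xI_x\ge q^2)\le2/m$. Since $I_x\le m$, (7) follows.

For $0\le s\le\log K$ we have $s\le(1+\log K)(1-e^{-s})$. Hence
$$(f-f^{(i)})_+\le(1+\log K)\frac{|\mathcal O\setminus\mathcal O^{(i)}|}{|\mathcal O|}.$$
The fractions on the right sum over $i$ to the average of $I_x$ on $\mathcal O$. By exchangeability and (7),
$$\sum_{i>k}\mathbb E|f-f^{(i)}|\le C\Lambda^3.$$

The derivative of $h(Q,\cdot)$ in a unit direction $v$ is
$$\frac1\sigma\sum_{i>k}\mathbb E[f\,v^\top g_i]=\frac1\sigma\sum_{i>k}\mathbb E[(f-f^{(i)})\,v^\top g_i].$$
Split each expectation at $|v^\top g_i|=\sqrt{2\log m}$. Each tail part is at most $(\log K)/m$ in absolute value. The derivative is therefore at most $(C\Lambda^3\sqrt{2\log m}+\log K)/\sigma$ in absolute value, uniformly in $a$. $\square$

We can now bound the change of $f$ along a short piece of the flow.

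**Lemma 5.** *There is $\phi=C\Lambda^4/\sigma\ge1$ such that, for every descending set $\mathcal E$ and $0<u\le1$,*
$$\Pr(M_{-u}\Theta\in\mathcal E)\le2\Pr(\mathcal E)+(u\phi)^4,\tag{8}$$
$$\mathbb E\big[\big(f(M_{-u}\Theta)-f(M_u\Theta)\big)\mathbf 1_{\mathcal E}\big]\le u\phi\Pr(\mathcal E)^{3/4}.\tag{9}$$

**Proof.** Let $Q$ be the first $k$ rows of $\Theta$; the flow restricts to these rows. Let $H$ be a function of $Q$ with values in $[0,1]$ that is nonincreasing along the flow. We claim that for $a<b$,
$$\mathbb E\big[(H(M_aQ)-H(M_bQ))\mathbf 1_{\mathcal E}\big]\le(b-a)\frac{5\sqrt k}\sigma\Pr(\mathcal E)^{3/4}.\tag{10}$$

Write $\psi=\bar\psi+\sigma g/\sqrt k$, with $g$ standard Gaussian and $\|\bar\psi\|\le1$. It is independent of the deviations $\theta_i-\psi$ for $i\le k$. Write $\psi=e^\tau\omega$ with $\|\omega\|=1$, and condition on $\omega$ and these deviations. The flow then translates $\tau$, the set $\mathcal E$ becomes a lower half-line (possibly empty or all of $\mathbb R$), and $\tau$ has density
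$$q(\tau)\propto\exp\Big(d\tau-\frac{k\|e^\tau\omega-\bar\psi\|^2}{2\sigma^2}\Big).$$

By monotonicity, $H(M_aQ)-H(M_bQ)$ is nonnegative and its Lebesgue integral in $\tau$ is at most $b-a$. Since $q$ vanishes at $-\infty$, we have $\sup_{\mathcal E}q\le\int_{\mathcal E}|q'|$. So the left side of (10) is at most $(b-a)\,\mathbb E[|\Xi|\mathbf 1_{\mathcal E}]$, where
$$\Xi=\frac{q'}q=d-\|g\|^2-\frac{\sqrt k}\sigma\bar\psi^\top g.$$
Its $L^4$ norm is at most $3\sqrt d+2\sqrt k/\sigma\le5\sqrt k/\sigma$. Hölder's inequality gives (10).

For (8), let $\mathcal E'=\{\Theta:M_{-u}\Theta\in\mathcal E\}$. This set is descending and contains $\mathcal E$. Apply (10) on $\mathcal E'$ with $H=\mathbf 1_{\mathcal E}$, $a=-u$ and $b=0$ to obtain
$$\Pr(\mathcal E')-\Pr(\mathcal E)\le(5u\sqrt k/\sigma)\Pr(\mathcal E')^{3/4}.$$
So either $\Pr(\mathcal E')\le2\Pr(\mathcal E)$ or $\Pr(\mathcal E')\le(10u\sqrt k/\sigma)^4$.

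For (9), note that
$$\mathbb E[f(M_{\pm u}\Theta)\mid Q]=h\big(M_{\pm u}Q,(e^{\pm u}-1)\psi\big).$$
By Lemma 4, this differs from $h(M_{\pm u}Q,0)$ by at most $Cu\Lambda^{7/2}\|\psi\|/\sigma$. Hölder's inequality gives $\mathbb E[\|\psi\|\mathbf 1_{\mathcal E}]\le3\Pr(\mathcal E)^{3/4}$. Running the flow forward on the first $k$ rows alone also preserves domination. Thus (10) applies to $H=h(\cdot,0)/\log K$, and adding the bounds proves (9). $\square$

We are ready to prove Theorem 1. Let $\xi=20A\phi\epsilon$. We show that $\mathbb E\,\ell_\epsilon\le39\xi$, so we may assume $\xi\le1$. For $j\ge0$ define
$$u_j=2^{-j}\sqrt\xi/\phi,\qquad\eta_j=20\epsilon/u_j,\qquad a_j=A\eta_j=2^j\sqrt\xi.$$
The set $\mathcal E_j=\{\Theta:M_{-u_j}\Theta\in\mathcal B_{\eta_j}\}$ is descending. By Lemma 3 and (8),
$$\Pr(\mathcal E_j)\le3\min(1,a_j^2).$$

Since $\eta_j\to\infty$, every $\Theta$ belongs to some $\mathcal E_j$. If the first such index is $j\ge1$, then Lemma 1 applies with $u_{j-1}$. Consequently
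$$\ell_\epsilon\le\mathbf 1_{\mathcal E_0}+\sum_{j\ge1}\big(f(M_{-u_{j-1}}\Theta)-f(M_{u_{j-1}}\Theta)\big)\mathbf 1_{\mathcal E_j}.$$
Using (9) and $u_{j-1}\phi=2\xi/a_j$, we obtain
$$\mathbb E\,\ell_\epsilon\le3\xi+6\xi\sum_{j\ge1}\min\big(a_j^{-1},a_j^{1/2}\big)\le39\xi.$$
Substituting the values of $A$ from Lemma 3 proves the linear bounds.

For $m=d$, repeat the argument with $A=Cd^{5/2}/\sigma$ and $\Pr(\mathcal B_\eta)\le A\eta$. Then $\Pr(\mathcal E_0)\le3\sqrt\xi$, and the remaining terms contribute at most $\sum_{j\ge1}u_{j-1}\phi=2\sqrt\xi$. $\square$

### 4.2 Proof of Theorem 2

The following lemma places the optimistic front between the two sets of Definition 4. It holds under any rule for selecting arms.

**Lemma 6.** *Assume (3). If every arm of $\mathcal O_t$ has width at most $\alpha$, then $\mathcal O^-_\epsilon\subseteq\mathcal O_t\subseteq\mathcal O^+_\epsilon$ with $\epsilon=2\alpha/\rho$. If every arm of $\mathcal X$ has width at most $\alpha$, the same holds with $\epsilon=2\alpha/r$.*

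**Proof.** By (3), $\Theta x\le\hat\mu_t(x)\le\Theta x+2w_t(x)\mathbf 1$.

Consider the first case. If $x\in\mathcal O_t$ and $\Theta(y-x)>\epsilon\|y-x\|$, then $\Theta(y-x)>2\alpha$. This gives $\hat\mu_t(y)>\hat\mu_t(x)$, which is impossible. If $x\notin\mathcal O_t$, then some $y\in\mathcal O_t$ has $\hat\mu_t(y)\ge\hat\mu_t(x)$. Hence $\Theta(y-x)\ge-2\alpha\ge-\epsilon\|y-x\|$, so $x\notin\mathcal O^-_\epsilon$.

In the second case, $w_t$ is a norm bounded by $\alpha$ on $\mathrm{conv}(\mathcal X\cup-\mathcal X)$, so $w_t(v)\le\alpha\|v\|/r$. Thus
$$|\hat\mu^i_t(y)-\hat\mu^i_t(x)-\theta_i^\top(y-x)|\le2w_t(y-x)\le\epsilon\|y-x\|,$$
and both inclusions follow. $\square$

By (4), at most $V/\alpha^2$ rounds are probing rounds. Under (3), in every other round both $\mathcal O_t$ and $\mathcal O^*$ lie between $\mathcal O^-_\epsilon$ and $\mathcal O^+_\epsilon$. This proves the claim about the Jaccard index. By (1),
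$$F_T(\Theta)\le V/\alpha^2+T\ell_\epsilon(\Theta)+1.$$
Conditioning on $\mathcal D$ at most doubles $\mathbb E\,\ell_\epsilon$. Theorem 1 now gives the bounds on $\bar F_T$.

For the regret we argue as Lu et al. [2019] do. If $x\in\mathcal O_t$, then for each $y$ there is an $i$ with $\theta_i^\top y\le\theta_i^\top x+2w_t(x)$. Hence $\Delta x\le2Lw_t(x)$. In local mode every pulled arm lies in $\mathcal O_t$, so (4) and the Cauchy–Schwarz inequality give $PR(T)\le2L\sqrt{VT}$. In global mode each probing round adds at most $2U$. $\square$

**Remark.** MOGLB-UCB pulls the widest arm of $\mathcal O_t$ with probability at least $1/K$. The same proof therefore gives it the bound $\bar F_T\le KV/\alpha^2+4S\alpha T/\rho+2$ for every $\alpha>0$. It is thus fair when arms are few, in agreement with the experiments of Lu et al., which have $K=4d$.

### 4.3 Proof of Theorem 3

We construct a large front whose extent is decided by one arm. A fair learner rarely pulls this arm, and no other arm reveals its value.

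**The instance.** Let $d=m=\lceil17\log T\rceil$. Choose a set $\mathcal Y$ of $T$ unit vectors orthogonal to the basis vector $e_d$, with pairwise inner products in $[-1/2,1/2]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $\mathcal X=\mathcal Y\cup\{e_d\}$, $\bar\theta_1=0$, and $\bar\theta_i=e_d$ for $i\ge2$.

Let $\mathcal G$ be the event that $\|g_i\|\le2\sqrt d$ for all $i$ and no arm of $\mathcal Y$ dominates another. It fails with probability at most $me^{-d/2}+T^22^{-m}=o(1)$. On $\mathcal G$, the arm $e_d$ beats all of $\mathcal Y$ in every objective $i\ge2$. Therefore
$$\mathcal O(\Theta)=\{e_d\}\cup\{x\in\mathcal Y:g_1^\top x>g_1^d\}.$$

Fix $\nu\in[1/T,1]$, and obtain $\Theta'$ from $\Theta$ by increasing $g_1^d$ by $\nu$. On $\mathcal G$ both matrices lie in $\mathcal D$, and $\mathcal O(\Theta)\setminus\mathcal O(\Theta')$ equals
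$$W=\{x\in\mathcal Y:g_1^d<g_1^\top x\le g_1^d+\nu\}.$$

Condition on a value $g_1^d\in[-1,0]$. The variables $g_1^\top x$ are standard Gaussian, and each pair has joint density below $1/5$. So the conditional mean of $|W|$ is at least $T\nu/5$, and its conditional second moment is at most $T^2\nu^2$. By the Paley–Zygmund inequality, $|W|\ge T\nu/10$ with conditional probability at least $1/100$. For large $T$, the event
$$\mathcal H=\mathcal G\cap\{g_1^d\in[-1,0],\ |W|\ge T\nu/10\}$$
thus has probability at least $1/400$.

On $\mathcal H$, the Gaussian density at $\Theta$ is at most twice the density at $\Theta'$. Hence
$$3\bar F_T\ge\mathbb E\big[(F_T(\Theta)+F_T(\Theta'))\mathbf 1_{\mathcal H}\big].\tag{11}$$

**A two-point bound.** Fix $\Theta\in\mathcal H$, and let $n(\Theta)$ be the expected number of pulls of $e_d$. We claim that
$$n(\Theta)\le\nu^{-2}\quad\Longrightarrow\quad F_T(\Theta)+F_T(\Theta')\ge\nu T/80.\tag{12}$$

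Only pulls of $e_d$ distinguish the two matrices. The KL divergence between the two laws of the history is thus at most $n(\Theta)\nu^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $q=|W|/|\mathcal O(\Theta)|\ge\nu/20$. A run with $\sum_tp_t(W)\le qT/2$ has unfairness at least $qT/2$ under $\Theta$. Every other run has unfairness at least $qT/2$ under $\Theta'$. So the two expectations sum to at least $qT/4$, which proves (12).

**Part (a).** Take $\nu=T^{-1/3}$. If $n(\Theta)>T^{2/3}$, then
$$F_T(\Theta)\ge n(\Theta)-T/|\mathcal O(\Theta)|\ge T^{2/3}-10T^{1/3}.$$
Otherwise (12) applies. In both cases $F_T(\Theta)+F_T(\Theta')\ge T^{2/3}/80$, and (11) gives the result.

**Part (b).** On this instance, $S$ and $V$ are polylogarithmic in $T$. Set
$$\epsilon=\frac1{1600S},\qquad\alpha=\frac\epsilon2,\qquad\nu=\min\Big\{\frac\alpha{\sqrt{2V}},\frac1{50}\Big\}.$$
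By Theorem 1 and Markov's inequality, $\mathcal H\cap\{\ell_\epsilon\le1/2\}$ has probability at least $1/800$. Fix $\Theta$ in this event and consider the rounds $t\ge2$ of MOGLB-UCB.

If $\mathcal O_t$ contains an arm of width above $\alpha$, that arm is at least as likely to be pulled as $e_d$. By (4), these rounds contribute at most $V/\alpha^2$ to $n(\Theta)$.

In the other rounds, under (3), Lemma 6 gives
$$|\mathcal O_t|\ge|\mathcal O^-_\epsilon|\ge|\mathcal O^*|/2\ge T\nu/20.$$
Allowing for the first round and for the failure of (3), we get
$$n(\Theta)\le V/\alpha^2+20/\nu+2\le\nu^{-2}.$$
Now (11) and (12) yield $\bar F_T\ge c\nu T$. $\square$

### 4.4 Proof of Theorem 4

We use a fine net of the sphere. Its front lies in a thin band around an unknown equator, and the learner cannot locate this band.

Let $\rho_0=1/(400\sqrt m\,(T+256d))$, and let $\mathcal X$ be a maximal $\rho_0$-separated subset of the unit sphere of $\mathbb R^{m+1}$. Then $K\le(3/\rho_0)^{m+1}\le(Cm^{3/2}T)^{m+1}$. Every unit vector is within $\rho_0$ of an arm, so $r\ge1/2$.

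Put $\bar\theta_i=e_i$ and write $\Theta=[\,Q\ \ b\,]$, where $b$ is the last column. Let $\mathcal G$ be the event that $\Theta-[\,I\ \ 0\,]$ has operator norm at most $1/4$. Then $\mathcal G\subseteq\mathcal D$, and the standard tail bound for Gaussian matrices gives $\Pr(\mathcal G)\ge1-e^{-2d}\ge0.99$. On $\mathcal G$, the kernel of $\Theta$ is spanned by $\zeta=(-Q^{-1}b,1)$, and $\|Q^{-1}b\|\le1/3$.

**The front is thin.** Assume $\mathcal G$. Choose $v\perp\zeta$ with $\Theta v=\mathbf 1$ and $\|v\|\le2\sqrt m$. Write an arm as $x=x_0+a\zeta/\|\zeta\|$ with $x_0\perp\zeta$. Since $\|x_0\|\le1-a^2/2$, the vector $x_0+a^2v/(4\sqrt m)$ has norm at most one. Add a multiple of $\zeta$ to make it a unit vector, and let $y$ be the nearest arm. Then
$$\Theta(y-x)\ge\frac{a^2}{4\sqrt m}-2\rho_0 .$$
So a Pareto optimal arm has $a^2\le8\rho_0\sqrt m$. Writing it as $x=(\tilde x,x^d)$, we get
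$$|x^d-(Q^{-\top}\tilde x)^\top b|=|x^\top\zeta|\le\beta,\qquad\beta=3\rho_0^{1/2}m^{1/4}<1/2 .$$
This forces $\|\tilde x\|\ge1/2$, since otherwise the left side is at least $\sqrt3/2-1/6$. Hence $\|Q^{-\top}\tilde x\|\ge2/5$. Thus, on $\mathcal G$, the event $x_t\in\mathcal O(\Theta)$ places $b$ in a slab of width at most $5\beta$ determined by $Q$ and $x_t$.

**The slab is hard to hit.** Draw $\Theta$ from the unconditioned Gaussian law; the logit model is defined for every $\Theta$. Given $Q$, the history and $x_t$, the negative log-density of $b$ has Hessian between $\sigma^{-2}I$ and $(\sigma^{-2}+T)I$. On any line, comparison with a Gaussian at the mode bounds the conditional density by $\sqrt{(256d+T)/(2\pi)}$. The slab therefore has probability at most $2\beta\sqrt{256d+T}=0.3$.

It follows that $\Pr(x_t\in\mathcal O^*\mid\mathcal D)\le0.31/0.99<1/2$ for every $t\le T$. Since $\mathrm{TV}(p_t,\mathrm{Unif}(\mathcal O^*))\ge p_t(\mathcal X\setminus\mathcal O^*)$, we conclude that $\bar F_T\ge T/2$. $\square$

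## 5 Conclusion and Future Work

We have shown that smoothed Pareto fronts are stable in Jaccard index, and used this to answer the fairness question of Lu et al. [2019] in the smoothed model. On separated arm sets, one probing step gives the optimal $T^{2/3}$ growth of unfairness while keeping $\tilde O(d\sqrt T)$ Pareto regret.

Three questions remain. We have not optimized the powers of $d$, $\rho$ and $\sigma$. The constant in the exponent of $K^{\Theta(1/m)}$ is undetermined. Finally, our guarantees are statistical: like MOGLB-UCB, Algorithm 1 enumerates the arms, and efficient fair sampling from an implicitly given arm set is open.

## References

- H. Ann and M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.
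- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM*, 2015.
- M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. *IJCNN*, 2013.
- M. Q. Elahi, M. Kocaoglu, and M. Ghasemi. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808, 2026.
- K. Ikeda, H. Kita, and S. Kobayashi. Failure of Pareto-based MOEAs: does non-dominated really mean near to optimal? *CEC*, 2001.
- S. Lu, G. Wang, Y. Hu, and L. Zhang. Multi-objective generalized linear bandits. *IJCAI*, 2019. arXiv:1905.12879.
- A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.*, 2012.
- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
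- S. Park, H. Ann, and M. Oh. Thompson sampling for multi-objective linear contextual bandit. *NeurIPS*, 2025.
- R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, 1999.
- H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- N. Ta-Shma. A simple proof of the isolation lemma. *ECCC*, 2015.
- E. Turgay, D. Öner, and C. Tekin. Multi-objective contextual bandit problem with similarity information. *AISTATS*, 2018.
- L. Wang, Y. Bai, W. Sun, and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.
- M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.
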